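# Critical Power Spectra in the Extended Plefka Expansion for Damped Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the power laws that the second order extended Plefka expansion can produce for linear stochastic dynamics at the onset of instability. The network is finite, with strictly positive decay rates and noise strengths, and its couplings are arbitrary. If it is strongly connected, the power spectrum diverges at finitely many frequencies, each time with an exponent that is either 1/2 or an even integer. The value 1/2 occurs precisely when the couplings obey a reciprocity relation $w_iK_{ij}=w_jK_{ji}$, with nonzero weights of either sign, and the critical mode has nonzero total weight. This exponent is confined to zero frequency but does not require detailed balance. Every even exponent is attained, at any prescribed frequency. Near any strongly connected network whose only exponent is 1/2, non-reciprocal marginal networks follow the crossover curve known for homogeneous Gaussian couplings. We also obtain the exponents of networks that are not strongly connected, where a $1/f$ divergence requires two critical reciprocal modules in series.

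## 1. Introduction

Linear stochastic differential equations describe the fluctuations of biochemical, ecological and neural networks around a steady state. When such a network is tuned to the edge of stability its power spectrum diverges, with an exponent that can be read off from the record of a single variable. One would like to know what this exponent says about the couplings.

A mean field framework for this question is provided by the Plefka expansion [1]. It was carried over to spin dynamics by Roudi and Hertz [2] and extended to continuous variables by Bravi, Sollich and Opper [3]. At second order, the extended expansion yields closed equations for the local responses and correlations of one given network. In [3] these dynamical TAP equations were solved for homogeneous Gaussian couplings with symmetry parameter $\eta$, and shown to be exact for large systems. At marginal stability the spectrum behaves as $\omega^{-1/2}$ for $\eta=1$ and as $\omega^{-2}$ for $|\eta|<1$, with an explicit crossover curve near $\eta=1$. The same two behaviours appear, in time or in frequency, in [4–6].

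For structured couplings, the closest result we know of is due to Erdős, Krüger and Renfrew [7]. They identify these equations as the limit of large random networks with a variance profile. They also prove the critical $t^{-1/2}$ relaxation that corresponds to $\omega^{-2}$, assuming a common decay rate and correlations between $K_{ij}$ and $K_{ji}$ that are non-negative and bounded away from their maximum. The spectral boundary of such ensembles is studied in [8]. For Hermitian matrices, Ajanki, Erdős and Krüger [9] showed that the response equation has only square root and cubic root singularities, under primitivity and regularity assumptions. Non-symmetric but still non-negative kernels are treated in [10]. For independent entries with a complex diagonal shift, Alt and Krüger [11] found infinite families of singular spectral edges.

Here we ask which critical exponents the equations of [3] can produce on a *specific* network, where cooperative and antagonistic pairs coexist and every node has its own decay rate. The responses are then algebraic functions of high degree. They lack the positivity used in [9], so a large variety of fractional exponents might be expected.

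We show that for strongly connected networks with positive decay rates and noise strengths only one fractional exponent survives, namely 1/2, and we give a necessary and sufficient condition for it. All other exponents are even integers, and all even integers occur. Our results concern the mean field equations themselves; unlike [7], we do not estimate finite size corrections.

Section 2 recalls the equations and expresses stability in the frequency domain. Section 3 derives the classification. Section 4 shows which exponents occur, and treats the crossover curve, the time domain and networks with several modules. Two constructions are deferred to the appendices.

## 2. Extended Plefka equations for linear dynamics

### 2.1. Responses and correlations

Consider $N$ variables evolving as

$$\dot x_i=-\lambda_ix_i+\sum_jK_{ij}x_j+\xi_i,\qquad \langle\xi_i(t)\xi_j(t')\rangle=\Sigma_i\delta_{ij}\delta(t-t'),\tag{2.1}$$

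with $K_{ii}=0$. At second order, the fluctuations of $x_i$ acquire a memory kernel $\sum_jT_{ij}R_j$ and a coloured noise of covariance $\sum_jS_{ij}C_j$ [3], where

$$S_{ij}=K_{ij}^2,\qquad T_{ij}=K_{ij}K_{ji}.\tag{2.2}$$

For a deterministic initial condition, the responses and connected correlations therefore obey

$$\dot R_i=-\lambda_iR_i+\sum_jT_{ij}\,R_j*R_i,\qquad R_i(0)=1,\tag{2.3}$$

$$C_i(t,t')=\int_0^t\!ds\int_0^{t'}\!ds'\,R_i(t-s)R_i(t'-s')\Big[\Sigma_i\delta(s-s')+\sum_jS_{ij}C_j(s,s')\Big],\tag{2.4}$$

where $*$ is convolution on $[0,t]$.

It is convenient to go slightly beyond (2.2). By a *network* we mean finite real data $(S,T,\lambda,\Sigma)$, diagonal entries allowed, with

$$\lambda_i>0,\qquad \Sigma_i>0,\qquad S_{ij}\ge0,\qquad T_{ij}=T_{ji},\qquad T_{ij}^2\le S_{ij}S_{ji}.$$

A node can then also stand for a large randomly coupled population. The homogeneous ensemble of [3] is the case $N=1$, $S=1$, $T=\eta$. Appendix B shows that any such data are reproduced by an actual matrix $K$. We call the network *strongly connected* if $S$ is irreducible and nonzero.

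Throughout, products and functions of vectors are componentwise, and a vector used as a matrix is diagonal. We write $a\cdot b=\sum_ia_ib_i$, and $\sim$ means that a ratio tends to one.

Iterating (2.3) gives $|R_i(t)|\le e^{2t\sqrt{T_*}}$, where $T_*=\max_i\sum_j|T_{ij}|$. The Laplace transform thus exists for large $\operatorname{Re}z$ and satisfies

$$\frac1{\tilde R_i(z)}=z+\lambda_i-\sum_jT_{ij}\tilde R_j(z).\tag{2.5}$$

For large $|z|$, a contraction argument shows that (2.5) has a unique solution with $\max_i|\tilde R_i|\le1$. This is the physical branch.

### 2.2. Stability

Iterating (2.4) expresses the variance as a sum over paths starting at $i_0=i$:

$$C_i(t,t)=\sum_{k\ge0}\sum_{i_1,\dots,i_k}S_{i_0i_1}\cdots S_{i_{k-1}i_k}\Sigma_{i_k}\int_0^t(R_{i_0}*\cdots*R_{i_k})^2\,dt'.\tag{2.6}$$

The sum converges because the convolution is bounded by $t^ke^{2t\sqrt{T_*}}/k!$, and it is non-decreasing in $t$. We call the network *non-explosive* if no variance grows exponentially, that is, if

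$$V_i(s)=\int_0^\infty e^{-2st}\,dC_i(t,t)<\infty\quad\text{for all }i\text{ and all }s>0.$$

Let $\mathbb H=\{\operatorname{Re}z>0\}$, and let $\rho(z)$ be the spectral radius of the matrix $A_{ij}(z)=|\tilde R_i(z)|^2S_{ij}$. We claim that the network is non-explosive if and only if

$$\tilde R\text{ is analytic in }\mathbb H\quad\text{and}\quad\rho<1\text{ in }\mathbb H.\tag{2.7}$$

The same spectral radius locates the spectrum in [7].

We first note, following an argument of Vesentini [12], that $\log\rho$ is subharmonic (or identically $-\infty$) wherever $\tilde R$ is analytic. Let $\|\cdot\|_1$ be the sum of the moduli of the entries. Then $\|A^n\|_1$ is a sum of squared moduli of analytic functions, so its logarithm is subharmonic. The functions $2^{-n}\log\|A^{2^n}\|_1$ decrease to $\log\rho$, which proves the assertion.

Suppose now that the network is non-explosive. The $k=0$ term of (2.6) shows that $e^{-st}R_i(t)$ is square integrable for every $s>0$, so $\tilde R$ is analytic in $\mathbb H$. It has no zero components, by (2.5). Plancherel's theorem, applied term by term, gives

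$$V_i(s)=\int\frac{d\omega}{2\pi}\,P_i(s+\mathrm i\omega),\qquad P(z)=\sum_{k\ge0}A(z)^k\,|\tilde R(z)|^2\Sigma.\tag{2.8}$$

Hence $\rho<1$ almost everywhere, and $\rho\le1$ everywhere in $\mathbb H$ by continuity. Since $\rho\to0$ at infinity, the maximum principle gives (2.7).

Conversely, (2.7) implies $|\tilde R_iT_{ij}\tilde R_j|^2\le A_{ij}A_{ji}\le\rho^2\le1$. Writing (2.5) as

$$(z+\lambda_i)\tilde R_i=1+\sum_j\tilde R_iT_{ij}\tilde R_j,\tag{2.9}$$

we obtain

$$|\tilde R_i(z)|\le\frac{N+1}{|z+\lambda_i|}\qquad(z\in\mathbb H).\tag{2.10}$$

By the Paley–Wiener theorem, $R_i(t)$ is then square integrable. So (2.8) holds, and its integrand is continuous and $O(\omega^{-2})$. This proves the claim.

### 2.3. Power spectrum

Assume (2.7). For large $z$ the physical branch is a non-degenerate solution of the polynomial system (2.9), so each $\tilde R_i$ is an algebraic function. By (2.10) it is bounded in $\mathbb H$. At each point of the imaginary axis it therefore has a convergent Puiseux expansion with non-negative exponents. In particular, $\tilde R$ extends continuously to $\overline{\mathbb H}$. There it has no zero components, and it is real for $z\ge0$.

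The power spectrum is $\tilde C_i(\omega)=P_i(\mathrm i\omega)$. Where $\rho(\mathrm i\omega)<1$, it solves the stationary form of (2.4),

$$(|\tilde R|^{-2}-S)\,\tilde C=\Sigma.\tag{2.11}$$

We call $\omega_0$ a *critical frequency* if $\rho(\mathrm i\omega_0)=1$. A non-explosive network is *marginal* if it has a critical frequency, and *stable* otherwise. Raising all decay rates by $s$ shifts $z$ by $s$, so the spectrum of a marginal network is the limit of the spectra of stable ones.

We will need one further consequence of subharmonicity, a form of Hopf's boundary lemma. Fix $z_0=\mathrm i\omega_0$ and consider the annulus $\frac12<|z-z_0-1|<1$. We have $\log\rho\le0$ on its outer circle, and $\log\rho\le-c_0<0$ on its inner circle. Hence $\log\rho\le c_0\log_2|z-z_0-1|$ throughout the annulus, and

$$1-\rho(z_0+s)\ge c\,s\qquad\text{for some }c>0\text{ and all small }s>0.\tag{2.12}$$

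## 3. Classification of the critical exponents

### 3.1. Setup and main result

We call a network *reciprocal* if there are nonzero real weights $w_i$ such that

$$w_iS_{ij}=w_jT_{ij}\quad\text{for all }i,j.\tag{3.1}$$

For data of the form (2.2), this is equivalent to $w_iK_{ij}=w_jK_{ji}$. In a strongly connected network the weights are unique up to a common factor.

Detailed balance is the special case $w_i=1/\Sigma_i$. In general, after rescaling the variables, the nodes of a reciprocal network fall into two classes, with symmetric couplings within each class and antisymmetric couplings between them. This is the sign pattern of the Onsager–Casimir relations [13]. Random matrices of this kind are known as pseudo-Hermitian [14].

**Theorem 1.** *A strongly connected marginal network has finitely many critical frequencies. Let $\omega_0$ be one of them, and let $u$ be the positive eigenvector with $A(\mathrm i\omega_0)u=u$. Then*

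$$\tilde C_i(\omega)\sim c\,u_i\,|\omega-\omega_0|^{-\beta}\qquad(\omega\to\omega_0)\tag{3.2}$$

*for some $c>0$, where $\beta$ is determined as follows.*

*(a) If the network is reciprocal and $q=\sum_iw_iu_i\ne0$, then $\omega_0=0$ and $\beta=1/2$. The response has a square root branch point at $z=0$.*

*(b) In every other case, $\beta$ is a positive even integer. The response is analytic at $z=\mathrm i\omega_0$.*

By (3.2), $u_i$ is the power that the critical mode places on node $i$. The total weight $q$ is thus the value of the possibly indefinite form $\sum_iw_ix_i^2$ on this mode, and its sign is the analogue of a Krein signature.

### 3.2. Where the response can be singular

We first show that, in a strongly connected non-explosive network, $\tilde R$ can fail to be analytic at a point of $\overline{\mathbb H}$ only if the network is reciprocal, the point is $z=0$, and $\rho(0)=1$. The argument is modelled on the equality case of Wielandt's comparison theorem [15].

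By the implicit function theorem applied to (2.5), $\tilde R$ is analytic at $z\in\overline{\mathbb H}$ unless the complex symmetric matrix $B_{ij}=\tilde R_iT_{ij}\tilde R_j$ has eigenvalue one. Suppose then that $Bg=g$ with $g\ne0$. The matrix $F_{ij}=|\tilde R_i|S_{ij}|\tilde R_j|$ is similar to $A$, so $Fv=\rho v$ for a positive vector $v$. Set

$$X_{ij}=F_{ij}\frac{v_j}{v_i}|g_i|^2.$$

Since $T_{ij}^2\le S_{ij}S_{ji}$,

$$\|g\|^2=\sum_{ij}\operatorname{Re}(\bar g_iB_{ij}g_j)\le\sum_{ij}\sqrt{X_{ij}X_{ji}}\le\sum_{ij}\frac{X_{ij}+X_{ji}}2=\rho\,\|g\|^2.$$

Thus $\rho=1$, so $z=\mathrm i\omega_0$, and equality holds in every term:

$$\bar g_iB_{ij}g_j=X_{ij}=X_{ji}.\tag{3.3}$$

If $g_i\ne0$ and $S_{ij}>0$, then (3.3) gives $g_j\ne0$ and $B_{ij}\ne0$. By strong connectivity no component of $g$ vanishes. Exchanging $i$ and $j$ in (3.3) shows that $\bar g_ig_j$ is real whenever $S_{ij}>0$. We may therefore take $g$ real, and then $B$ is real as well.

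Equation (2.9) now says that each $(z+\lambda_i)\tilde R_i$ is real, and this number is nonzero. Choose $i,j$ with $B_{ij}\ne0$. Since $\tilde R_i\tilde R_j$ is real, so is $(z+\lambda_i)(z+\lambda_j)$. Hence $\omega_0(\lambda_i+\lambda_j)=0$, and positivity of the decay rates forces $\omega_0=0$.

At $z=0$ the responses are real. Dividing the first equality in (3.3) by $\tilde R_i|\tilde R_j|\,g_iv_j$ gives exactly (3.1), with $w_i=\operatorname{sgn}(\tilde R_i)\,g_i/v_i$. This proves the assertion.

In particular, (2.5) is non-degenerate wherever $\rho<1$. Stability is therefore an open condition on strongly connected networks: one uses the implicit function theorem on a compact part of $\overline{\mathbb H}$, and the contraction argument outside it. Being non-explosive is a closed condition, by (2.10), Montel's theorem and the maximum principle. So a continuous family of strongly connected networks can lose stability only by passing through a marginal network.

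### 3.3. Reciprocal networks

Now assume (3.1). The imaginary part of (2.5) at $z=\mathrm i\omega$ reads

$$(|\tilde R|^{-2}-S)\Big(-\frac{\operatorname{Im}\tilde R}{w}\Big)=\frac{\omega}{w}.\tag{3.4}$$

The matrix $w_i^2S_{ij}=w_iw_jT_{ij}$ is symmetric. At a critical frequency, $w^2u$ is therefore a left null vector of $|\tilde R|^{-2}-S$. Applying it to (3.4) gives

$$\omega_0\,q=0.\tag{3.5}$$

It remains to analyse $z=0$ when $\rho(0)=1$. Put $\sigma=\operatorname{sgn}w$ and $U_{ij}=|T_{ij}|$. By (3.1), $T=\sigma U\sigma$ and $U=|w|S|w|^{-1}$. The vector $m=\sigma\tilde R$ obeys

$$\frac1m=\sigma(z+\lambda)-Um,\tag{3.6}$$

and $\rho$ is the largest eigenvalue of $|m|U|m|$. This is the equation of [9], except that $z$ enters with both signs. We borrow the local cubic expansion from that work. The classification there does not apply, however, and we will use (2.12) in place of positivity.

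*Reduction to one variable.* Write $m(0)=pr$, with $p_i=\pm1$ and $r_i>0$. The matrix $W=rUr$ is symmetric, non-negative and irreducible, with largest eigenvalue one. Let $f$ be the corresponding positive unit eigenvector. We can normalise $u=rf/|w|$, so that $q=f\cdot\sigma r$. With $m=m(0)+ry$, equation (3.6) becomes

$$H(y,z)\equiv\frac{y}{1+py}-Wy+z\,\sigma r=0.$$

Let $Q$ be the orthogonal projection onto $f^\perp$, and write $y=\theta f+\chi$ with $f\cdot\chi=0$. Since $1-W$ is invertible on $f^\perp$, the equation $QH=0$ determines an analytic function

$$\chi(\theta,z)=\theta^2(1-W)^{-1}Qe+O(|\theta|^3+|z|),\qquad e=pf^2.$$

The remaining equation is $\Phi\equiv f\cdot H=0$. Expanding $y/(1+py)=y-py^2+y^3+\dots$, we find

$$\Phi(\theta,z)=qz-\kappa\theta^2+\psi\theta^3+c_1\theta z+O(|z|^2+|\theta|^2|z|+|\theta|^4),\tag{3.7}$$

with real coefficients, where

$$\kappa=f\cdot e,\qquad\psi=e\cdot e-2\,e\cdot(1-W)^{-1}Qe.$$

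*Sign of the cubic term.* If $\kappa=0$, then $e\in f^\perp$ and

$$\psi=-\,e\cdot(1+W)(1-W)^{-1}e\le0,$$

with equality only if $We=-e$. In that case $Wf^2\ge|We|=f^2$, so $f^2$ is proportional to the Perron vector $f$. Then $f$ is constant and $Wp=-p$. But (3.6) at $z=0$, multiplied by $r$, reads $p+Wp=\sigma\lambda r$, which is nonzero. Hence

$$\kappa=0\quad\Longrightarrow\quad\psi<0.\tag{3.8}$$

*The constraint from stability.* On the physical branch at $z=s>0$, the vector $m$ is real. As quadratic forms,

$$\partial_yH=r(m^{-2}-U)r\ge(1-\rho(s))\,r^2m^{-2}.$$

The vector $Y=f+\partial_\theta\chi$ satisfies $Q(\partial_yH)Y=0$, so that $\partial_\theta\Phi=Y\cdot(\partial_yH)Y$. Together with (2.12), this gives

$$\partial_\theta\Phi(\theta(s),s)\ge c'\,s\qquad\text{for some }c'>0\text{ and all small }s>0.\tag{3.9}$$

The physical branch $\theta(z)$ is a Puiseux series that vanishes at zero and is real for $z>0$. There are thus two possibilities.

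*First possibility: $\theta(z)=O(z)$.* Then (3.7) forces $q=0$. Let $\zeta_0=\lim_{z\to0}\theta(z)/z$. The function $\Psi(\zeta,z)=z^{-2}\Phi(z\zeta,z)$ is analytic near $(\zeta_0,0)$, and (3.9) gives $\partial_\zeta\Psi(\zeta_0,0)\ge c'$. By the implicit function theorem, $\theta$ and hence $\tilde R$ are analytic at zero.

*Second possibility: $\theta(s)\sim d\,s^\nu$, with $0<\nu<1$ and real $d\ne0$.* Here $s=o(|\theta|)$. Suppose that $\kappa=0$, so that

$$\partial_\theta\Phi=3\psi\theta^2+c_1s+o(\theta^2+s).$$

If $q\ne0$, then $\Phi=0$ makes $s$ of order $|\theta|^3$, and so $\partial_\theta\Phi\sim3\psi\theta^2$. If $q=0$, dividing $\Phi=0$ by $\theta$ gives $\psi\theta^2+c_1s=o(\theta^2+s)$, and so $\partial_\theta\Phi=2\psi\theta^2+o(\theta^2+s)$. By (3.8), both outcomes contradict (3.9).

Hence $\kappa\ne0$. The term $\kappa\theta^2$ in (3.7) can then be balanced only by $qz$, so $q\ne0$, $\nu=1/2$ and $\kappa d^2=q$. Solving $\Phi=0$ for $z$ gives $z=\theta^2/d^2+O(\theta^3)$, and therefore $\theta=d\sqrt z+O(|z|)$ in $\overline{\mathbb H}$. Inequality (3.9) fixes the sign $\kappa d<0$. First order perturbation theory for the top eigenvalue of $|1+py|\,W\,|1+py|$ now yields

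$$1-\rho(z)=a\operatorname{Re}\sqrt z+O(|z|),\qquad a=-2\kappa d>0.\tag{3.10}$$

The first term dominates, since $\operatorname{Re}\sqrt z\ge\sqrt{|z|/2}$ in $\overline{\mathbb H}$.

Thus the response is analytic at zero when $q=0$, and (3.10) holds when $q\neq0$.

### 3.4. Divergence of the spectrum

The Perron root is simple, so $\rho$ is real analytic wherever $\tilde R$ is analytic. By section 3.2, $1-\rho(\mathrm i\omega)$ is real analytic on each half-line $\pm\omega>0$, and it tends to one at infinity. At $\omega=0$ it is either analytic or described by (3.10). It therefore has finitely many zeros.

At a critical frequency where $\tilde R$ is analytic, the zero has finite order. This order is even, say $2k$, because $\rho\le1$ on the imaginary axis. By (2.12), the derivative of $1-\rho$ in the real direction is positive. Hence, for some $a,b>0$,

$$1-\rho(s+\mathrm i\omega)\sim a\,s+b\,(\omega-\omega_0)^{2k}\qquad\text{as }s+\mathrm i\omega\to\mathrm i\omega_0\text{ in }\overline{\mathbb H}.\tag{3.11}$$

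Finally, let $l$ be the positive left Perron vector of $A(\mathrm i\omega_0)$, normalised by $l\cdot u=1$. Since the eigenvalue one is simple,

$$[(1-A(z))^{-1}]_{ij}\sim\frac{u_il_j}{1-\rho(z)}\qquad(z\to\mathrm i\omega_0).\tag{3.12}$$

Inserting (3.10) or (3.11) gives (3.2), with $\beta=1/2$ or $\beta=2k$ respectively. Together with (3.5), this proves Theorem 1. ∎

## 4. Quantitative results

### 4.1. Which exponents occur

**Theorem 2.** *Among strongly connected marginal networks, the following hold.*

*(i) If all $T_{ij}\ge0$, the only critical frequency is zero. The exponent is $1/2$ if the network is reciprocal, and $2$ otherwise.*

*(ii) For every integer $k\ge1$ and every $\omega_0\ge0$, there is a network whose critical frequencies are exactly $\pm\omega_0$, with exponent $2k$.*

*(iii) There is a network with exponent $1/2$ whose weights $w_i$ take both signs.*

*The networks in (ii) and (iii) can be chosen of the form (2.2).*

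For (i), equation (2.3) gives $R_i(t)\ge e^{-\lambda_it}>0$, and $\int_0^\infty R_i\,dt=\tilde R_i(0)$ is finite by (2.10). From

$$|\tilde R_i(\mathrm i\omega)|^2=\iint R_i(t)R_i(t')\cos\omega(t-t')\,dt\,dt'$$

we get $\rho(\mathrm i\omega)<\rho(0)$ for $\omega\ne0$, and $\rho(\mathrm i\omega)\le(1-c\,\omega^2)\rho(0)$ for small $\omega$ and some $c>0$. So only zero is critical, and $\beta\le2$. If the network is reciprocal, its weights all have the same sign, so $q\ne0$. Theorem 1 then gives the claim.

Part (ii) is proved in Appendix A. For (iii), take $\lambda_1=\lambda_2=\lambda\ge1$ and

$$S=\begin{pmatrix}1&1/4\\1/4&0\end{pmatrix},\qquad T=\begin{pmatrix}1&-1/4\\-1/4&0\end{pmatrix},\qquad w=(1,-1).$$

If this network is non-explosive, then $|\tilde R_1|^2=A_{11}\le1$ in $\overline{\mathbb H}$, and (2.5) gives $|\tilde R_2|\le4/3$. At $z=0$ it follows that

$$\lambda=|1/\tilde R_1+\tilde R_1-\tilde R_2/4|\ge5/3.$$

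The network is thus explosive at $\lambda=1$ and stable for large $\lambda$. By section 3.2 it is marginal at some value in between. There $u_2=|\tilde R_2|^2u_1/4\le4u_1/9$, so $q>0$ and $\beta=1/2$. Appendix B converts the examples to the form (2.2). ∎

The example in (iii) has an antagonistic pair, so no choice of noise strengths gives it detailed balance. This is visible in the fluctuation-dissipation ratio. In case (a) of Theorem 1, equations (2.11) and (3.4) involve the same nearly singular matrix, with null vectors $u$ on the right and $w^2u$ on the left. Hence

$$\lim_{\omega\to0}\frac{-\omega\,\tilde C_i(\omega)}{2\operatorname{Im}\tilde R_i(\mathrm i\omega)}=\frac{\sum_jw_j^2u_j\Sigma_j}{2\,q\,w_i}.$$

Under detailed balance this effective temperature is $\Sigma_i/2$. When the weights take both signs, it is negative on one of the two classes.

Reciprocity alone does not guarantee the exponent 1/2. For $|\eta|<1$, take two nodes with $S_{ii}=T_{ii}=(1+\eta)/2$ and $S_{12}=S_{21}=-T_{12}=(1-\eta)/2$. With equal decay rates and noise strengths, this reciprocal network reproduces the homogeneous ensemble of [3]. At marginal stability it has $q=0$ and $\beta=2$.

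### 4.2. Master curve

We now determine how the exponent 1/2 is lost when reciprocity is slightly violated.

**Theorem 3.** *Consider a strongly connected marginal network whose only critical frequency is zero, with $\tilde C_i\sim c\,u_i|\omega|^{-1/2}$. For any sequence of marginal networks on the same nodes that converges to it, there are numbers $\delta_n\ge0$ tending to zero such that*

$$\tilde C_i^{(n)}(\omega)\sim\frac{c\,u_i}{\sqrt2}\;\frac1{\operatorname{Re}\sqrt{\delta_n+\mathrm i\omega}-\sqrt{\delta_n}}\tag{4.1}$$

*as $n\to\infty$ and $\omega\to0$, at arbitrary relative rates. For large $n$, $\delta_n=0$ if and only if the $n$th network is reciprocal.*

To prove this, we repeat the reduction of section 3.3 with the network data as parameters, keeping $\sigma,p,r,f$ at their limiting values. Since $q\ne0$, the local solutions of (2.5) form a curve $z=Z(\theta)$. Here $Z$ is real on the real axis and is an analytic perturbation of $\theta^2/d^2+O(\theta^3)$. Completing the square at its critical point gives an analytic coordinate $\zeta\approx\theta/d$, real for real $\theta$, in which

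$$z=\zeta^2-\delta,\qquad\tilde R=\mathcal R(\zeta),\qquad\mathcal R'(0)\ne0.$$

The real number $\delta$ and the analytic function $\mathcal R$ depend analytically on the data, and $\delta=0$ in the limit.

By (2.10) and Montel's theorem, the responses converge locally uniformly in $\mathbb H$. For large $n$, the physical branch is therefore $\zeta=+\sqrt{z+\delta_n}$ near a fixed small $z>0$. By analytic continuation, this remains true in a fixed half-disc $|z|<\omega_1$, slit along $z\le-\delta_n$. A negative $\delta_n$ would place a branch point inside $\mathbb H$, so $\delta_n\ge0$.

Write $\zeta=\zeta_1+\mathrm i\zeta_2$. As a function of $\zeta$, the quantity $1-\rho$ is real analytic and even in $\zeta_2$. On the imaginary $z$ axis we have $\zeta_2^2=\zeta_1^2-\delta_n$, so that

$$1-\rho(\mathrm i\omega)=h_n(\zeta_1),\qquad\zeta_1=\operatorname{Re}\sqrt{\delta_n+\mathrm i\omega}.$$

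The functions $h_n$ are analytic, and by (3.10), $h_n'(\zeta_1)\to a>0$ as $n\to\infty$ and $\zeta_1\to0$. For $\omega_1$ small and $n$ large, $1-\rho$ thus increases strictly with $|\omega|$ on $|\omega|<\omega_1$.

Outside the half-disc, the limiting solution is non-degenerate and has $\rho<1$, and these properties persist for large $n$. The critical frequency of the $n$th network must therefore be zero, which means $h_n(\sqrt{\delta_n})=0$. Hence $1-\rho\sim a(\zeta_1-\sqrt{\delta_n})$. The expansion (3.12) is uniform in the data, and (4.1) follows.

If $\delta_n=0$, the exponent is 1/2, so the network is reciprocal by Theorem 1. Conversely, along reciprocal members of the sequence, the ratios $w_i/w_j=T_{ij}/S_{ij}$ converge on the edges of the limiting network, and the Perron vectors converge too. So $q\ne0$ for large $n$. The exponent is then 1/2, which requires $\delta_n=0$. ∎

For the homogeneous ensemble with $\Sigma=1$, $\eta=1-\epsilon$ and $\lambda=1+\eta$, one has $cu=1/\sqrt2$ and $\delta=(1-\sqrt\eta)^2\sim\epsilon^2/4$. At $\omega=\epsilon^2\gamma$, equation (4.1) becomes

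$$\epsilon\,\tilde C\to\frac1{\operatorname{Re}\sqrt{1+4\mathrm i\gamma}-1}.$$

This is the master curve of [3]: with $x=\operatorname{Re}\sqrt{1+4\mathrm i\gamma}$, the numerator given there equals $2x^2(1+x)$, and $8\gamma^2=2x^2(x^2-1)$. By Theorem 3, the structure of the network affects only the amplitude and the frequency scale of this curve.

### 4.3. Time domain

Let $\beta_*$ be the largest exponent of a strongly connected marginal network. We evaluate (2.8) as $s\downarrow0$.

Non-critical frequencies give a bounded contribution. So does a critical frequency of type (a), because (3.10) and (3.12) give $P_i=O(|\omega|^{-1/2})$ uniformly in $s$. By (3.11), a critical frequency of type (b) contributes asymptotically a positive multiple of

$$\int\frac{d\Omega}{as+b\,\Omega^{2k}}\propto s^{-1+1/(2k)}.$$

Since $C_i(t,t)$ is non-decreasing, monotone convergence and Karamata's Tauberian theorem [16] give

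$$\lim_{t\to\infty}C_i(t,t)<\infty\quad\text{if }\beta_*=\tfrac12,\qquad\qquad C_i(t,t)\sim c_i\,t^{1-1/\beta_*}\quad\text{if }\beta_*\ge2,$$

with $c_i>0$. A strongly connected network can therefore keep bounded variances at the threshold only if it is reciprocal. For $\beta_*=2$ we recover, in time-integrated form, the $t^{-1/2}$ law of [4, 7]. Theorem 2 shows that antagonistic pairs also allow the growth laws $t^{3/4}$, $t^{5/6}$, and so on.

### 4.4. Networks with several modules

A general non-explosive network splits into the strongly connected components of $S$, which we call modules. Between different modules $S_{ij}S_{ji}=0$, and hence $T_{ij}=0$. The responses in each module are thus the same as in isolation, and $A$ is block triangular.

Fix $\omega_0$, and let $\beta_M$ be the exponent of module $M$ at this frequency, with $\beta_M=0$ if $\omega_0$ is not critical for $M$. Each entry of the diagonal block $(1-A_M)^{-1}$ is asymptotic to a positive multiple of $|\omega-\omega_0|^{-\beta_M}$. Inverting the triangular matrix $1-A$ produces finitely many non-negative terms, one for each directed chain of modules. Consequently

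$$\tilde C_i(\omega)\sim c_i\,|\omega-\omega_0|^{-\beta_i},\qquad\beta_i=\max\sum_{M\in\text{chain}}\beta_M,$$

where $c_i>0$ and the maximum runs over chains that end in the module of $i$.

All exponents are therefore multiples of 1/2, and they are even integers when $\omega_0\ne0$. A $1/f$ divergence, $\beta_i=1$, occurs exactly when a maximising chain contains just two critical modules, both of type (a).

## 5. Discussion and Conclusion

We have determined the critical exponents of the second order extended Plefka equations for all finite linear networks with positive decay rates and noise strengths. Within a strongly connected network, a fractional exponent at a single node implies the reciprocity relation on every link. It does not imply equilibrium. The cubic root singularities of the Hermitian theory cannot be reached at the onset of instability.

Positivity of the decay rates cannot be dropped. Take two nodes with $K_{12}=-K_{21}=1$ and $\lambda=(0,1)$. Iterating (2.5) preserves $\operatorname{Re}\tilde R>0$, so the solution is analytic in $\mathbb H$ by Vitali's theorem. The identity $(|\tilde R|^{-2}-S)\operatorname{Re}\tilde R=\operatorname{Re}z+\lambda>0$ then gives (2.7). The quantity $y=z\tilde R_1=(z+1)\tilde R_2$ satisfies $y^2=z(z+1)(1-y)$, so $y\sim\sqrt z$. Since $\rho=|1-y|$, one finds $\tilde C_1\sim\Sigma_1|\omega|^{-3/2}/\sqrt2$. A classification with undamped nodes should be related to the singularities studied in [17], and we leave it open.

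Our constants are not uniform in $N$, so continuous coupling profiles are not covered. Nor are correlations among couplings beyond those of reciprocal pairs. For example, an ensemble that repeats one symmetric random matrix in several blocks has a $|\omega-\omega_0|^{-1/2}$ divergence at $\omega_0\ne0$ [18]. By section 4.4, the second order equations of no finite damped network reproduce this behaviour. It would be interesting to know how the list of exponents grows when higher orders of the expansion are retained.

## Appendix A. Networks with a prescribed even exponent

Set $x_0=\omega_0^2$. Let $n+1=k$ if $\omega_0=0$, and $n+1=2k$ otherwise. We use a hub $0$ joined to leaves $j=1,\dots,n$, with

$$\lambda_0=\epsilon^{-1},\quad\lambda_j=j,\quad S_{00}=\epsilon^{-2}+\tau_0,\quad S_{0j}=S_{j0}=\epsilon L,\quad T_{0j}=T_{j0}=\epsilon\tau_j,$$

and all other entries zero. The vector $\tau$ will lie near a point $\tau^*$ chosen below, and we fix $L>\max_j|\tau_j^*|$. For small $\epsilon>0$ this is a strongly connected network.

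With $\tilde R_0=\epsilon G$ and $h=\sum_{j\ge1}\tau_j\tilde R_j$, equation (2.5) reads

$$1/G=1+\epsilon z-\epsilon^2h,\qquad 1/\tilde R_j=z+j-\epsilon^2\tau_jG.$$

For small $\epsilon\ge0$ this defines a contraction on the set $|G|,|\tilde R_j|\le2$, uniformly for $z\in\overline{\mathbb H}$. The solution is the physical branch. It is analytic in $z$, and $\tilde R_j=(z+j)^{-1}(1+O(\epsilon^2))$ uniformly. By the implicit function theorem it is also jointly analytic in $(z,\tau,\epsilon)$ near $\epsilon=0$.

The Perron root solves $\rho^2-A_{00}\rho-b=0$, where $b=\sum_{j\ge1}A_{0j}A_{j0}$. Hence $(1-\rho)(1+b/\rho)=1-A_{00}-b$. At $z=\mathrm i\omega$, the right hand side equals $|\tilde R_0|^2\Delta$, with

$$\Delta=\omega^2-\tau_0-2\operatorname{Re}h-2\epsilon\,\omega\operatorname{Im}h+\epsilon^2\Big(|h|^2-L^2\sum_{j\ge1}|\tilde R_j|^2\Big).$$

So $\Delta$ has the same sign and the same orders of vanishing as $1-\rho$. It is even in $\omega$, and thus analytic in $(x,\tau,\epsilon)$ with $x=\omega^2$. Because $\omega h$ is bounded, we have, uniformly for $x\ge0$,

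$$\Delta=x-\tau_0-\sum_{j=1}^n\frac{2j\,\tau_j}{x+j^2}+O(\epsilon)=\frac{\Pi_\tau(x)}{\prod_{j=1}^n(x+j^2)}+O(\epsilon).\tag{A.1}$$

By partial fractions, $\tau\mapsto\Pi_\tau$ is an affine bijection onto the real monic polynomials of degree $n+1$. Choose $\tau^*$ so that $\Pi_{\tau^*}=(x-x_0)^{n+1}$.

At $\epsilon=0$, the Taylor coefficients of $\Delta$ at $x_0$ of orders $0,\dots,n$ are an invertible affine function of $\tau$. The implicit function theorem gives $\tau(\epsilon)=\tau^*+O(\epsilon)$ for which they all vanish. For small $\epsilon$, the derivative of order $n+1$ stays positive on a fixed neighbourhood of $x_0$. Outside this neighbourhood, $\Delta>0$ by (A.1).

Thus $1-\rho(\mathrm i\omega)$ is non-negative and vanishes only at $\pm\omega_0$, with order exactly $2k$ in $\omega$. The maximum principle gives (2.7), which proves Theorem 2(ii).

## Appendix B. Realisation by a coupling matrix

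Given a network, choose angles $\varphi_{ij}=\varphi_{ji}\in[-\pi/4,\pi/4]$ with $T_{ij}=\sqrt{S_{ij}S_{ji}}\sin2\varphi_{ij}$. On the $3N$ nodes $(i,\mu)$, $\mu\in\mathbb Z_3$, define

$$K_{(i,\mu),(j,\mu+1)}=\sqrt{S_{ij}}\cos\varphi_{ij},\qquad K_{(i,\mu),(j,\mu-1)}=\sqrt{S_{ij}}\sin\varphi_{ij},$$

with all other entries zero. The diagonal of $K$ vanishes. For each node $(i,\mu)$, summing the quantities (2.2) over the three copies of $j$ gives $S_{ij}$ and $T_{ij}$. By uniqueness for (2.3) and (2.4), each copy of $i$, given the same $\lambda_i$ and $\Sigma_i$, has the response and correlation of the original node. The function $\rho$ is also unchanged.

The new network is strongly connected if $S$ is irreducible and some $S_{ii}>0$, as in all our examples. If (3.1) holds, then $\varphi_{ij}=\pm\pi/4$ on every edge, and $K$ is reciprocal with the same weights.
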